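# Reading a Transformer's Weights from Its Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter symmetries are normally used to constrain the gradient when the weights are given. We ask the reverse question: do the gradients reveal the weights? Our observer knows the optimizer and sees the gradients of a training run, but sees no weights, data or outputs and makes no queries. We find exactly when this observer succeeds, for deep softmax transformers trained on large batches of generic regression data by SGD, momentum, Adam or AdamW. With $H$ heads per layer, the attention weights are determined after $2H$ steps and not before. With $N$ blocks of the usual proportions, the whole network is determined after $16N+5$ steps and not before, however large its width. Recovery is a linear solve, and it returns the weights themselves rather than their symmetry orbit. We also show that clipping and Gaussian noise do not remove the leak: at any batch size and noise level, the weights can be estimated up to scale while they remain in a compact nondegenerate region.

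## 1 Introduction

Every continuous symmetry of a network forces the gradient to be orthogonal to a direction in parameter space (Kunin et al., 2021). Yang and Ziyin (2025) place this relation in a general calculus of equivariances. They point out that it holds at each discrete iterate, whereas the conservation laws derived from it require gradient flow. In that calculus the weights are given and the gradient is constrained. For a linear symmetry, however, the relation is also *linear in the weights*, and it involves neither the data nor the loss. Each observed gradient therefore supplies linear equations for the point at which it was computed. Do these equations ever determine a transformer, and after how many steps?

Two lines of work study neighbouring questions. Gradient inversion recovers training data from gradients and assumes that the weights are known (Zhu et al., 2019). Zhu and Blaschko (2021) use identities between weights and gradients for this purpose. Model extraction recovers weights from chosen queries, answered by outputs (Carlini et al., 2020) or input gradients (Milli et al., 2019), and has recently reached deep transformers (arXiv:2612.10685; arXiv:2612.10948). Such queries can identify the weights only up to symmetry. Horwitz et al. (2024) recover a base model without queries, but need the full weights of several low-rank fine-tunings. We know of no earlier result that recovers a transformer from its parameter gradients alone. The question is natural in data-parallel fine-tuning, where workers exchange gradients and may never transmit the weights.

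We give exact recovery times. The reparameterization symmetry inside each head exposes the attention weights first, and this part of the argument applies to essentially any optimizer. The rotation symmetry of the residual stream, which has no Noether charge, then exposes all remaining weights. To show that no other method is faster, we prove that a generic deep transformer has no further infinitesimal symmetries. The same fact yields recovery from noisy gradients.

**Organization.** Section 2 fixes the model, and Section 3 states the recovery times. Sections 4 and 5 treat the two symmetries. Section 6 considers noise. Proofs are collected in Appendix A.

## 2 Preliminaries: Transformers and Their Symmetries

**Model.** The input is a sequence $x=(x_1,\dots,x_\ell)$ of $\ell\ge2$ vectors in $\mathbb R^{n_{\rm in}}$. The width is $d=Hh$, with $H\ge2$ heads of dimension $h$. Let
$$\nu(z)=z\big/\sqrt{\varepsilon+\|z\|^2/d},\qquad \varepsilon>0,$$
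be RMS normalization. Starting from $z_j=Ex_j$, each of $N$ blocks applies the following two updates with its own weights:
$$z_j\leftarrow z_j+\sum_{i=1}^H O_iV_i^\top\sum_l a^i_{jl}\,\nu(z_l),\qquad a^i_{j\cdot}=\operatorname{softmax}_l\!\Big(\nu(z_j)^\top Q_iK_i^\top\nu(z_l)/\sqrt h\Big),$$
$$z_j\leftarrow z_j+B\,\sigma\big(C^\top\nu(z_j)\big).$$
The output is $f(\theta;x)=(U^\top\nu(z_j))_j$. A causal mask is optional. The activation $\sigma$ is real-analytic on $\mathbb R$ and not a polynomial, as are GELU, SiLU and tanh.

Every weight matrix has $d$ rows. The matrices $Q_i,K_i,O_i,V_i$ have $h$ columns, $B$ and $C$ have $d_{\rm ff}$ columns, and $E$ and $U$ have $n_{\rm in}\ge d$ and $n_{\rm out}\ge d$ columns. We call each $(Q_i,K_i)$ and each $(O_i,V_i)$ a **pair**. All other matrices are placed side by side in
$$W\in\mathbb R^{d\times m},\qquad m=n_{\rm in}+n_{\rm out}+2Nd_{\rm ff}.$$
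The full parameter is $\theta\in\mathbb R^P$.

**Symmetries.** A pair $(Q,K)$ enters $f$ only through $QK^\top$. Also, $f$ is unchanged when all matrices are multiplied on the left by the same orthogonal matrix (Ashkboos et al., 2024). Let $\mathfrak g$ be the span of the corresponding generators:

1. $(Q,K)\mapsto(QS,-KS^\top)$ on one pair and zero elsewhere, for $S\in\mathbb R^{h\times h}$;
2. left multiplication of every matrix by a skew-symmetric $A\in\mathbb R^{d\times d}$.

The space $\mathfrak g\theta$ consists of characteristic directions in the sense of Yang and Ziyin (2025). Their first-order identity says that the gradient $g$ of any loss at $\theta$ satisfies
$$\langle g,\Lambda\theta\rangle=0\qquad\text{for all }\Lambda\in\mathfrak g.\tag{1}$$
If $(F,G)$ is the part of $g$ belonging to a pair $(Q,K)$, the first family gives
$$Q^\top F=G^\top K.\tag{2}$$
We call any solution $(F,G)$ of (2) **admissible** at $(Q,K)$. The second family says that $\theta g^\top$ is symmetric, when $\theta$ and $g$ are viewed as matrices with $d$ rows.

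**Training.** Step $t$ uses a batch $(\mathbf x_t,\mathbf y_t)$ of $n$ examples. The gradient of $\frac12\|f(\theta;\mathbf x_t)-\mathbf y_t\|^2$ at $\theta_t$ is denoted $g_t$, and the batch Jacobian is $J(\theta;\mathbf x)$. An **optimizer** is a rule
$$\theta_{t+1}=\rho_t\theta_t-u_t(g_0,\dots,g_t),\tag{3}$$
with known measurable maps $u_t$ and known weight-decay factors $\rho_t\neq0$. We call it **standard** if it has one of the following forms, with $\eta_t>0$:

- *SGD with momentum:* $u_t=\eta_t\sum_{s\le t}\beta_1^{t-s}g_s$.
- *Adam or AdamW:* $u_t=\eta_t\bar m_t/(\sqrt{\bar v_t}+\epsilon_0)$ entrywise. Here $\bar m_t$ and $\bar v_t$ average the $g_s$ and their squares, with weights proportional to $\beta_1^{t-s}$ and $\beta_2^{t-s}$.

The constants satisfy $0\le\beta_1<1$, $0<\beta_2<1$ and $\epsilon_0>0$.

## 3 Main Results: Exact Recovery Times

**Definition 1 (Determined weights).** A set of weights is **determined after $T$ steps** if every initialization that produces the same $g_0,\dots,g_{T-1}$, on any data, agrees with $\theta_0$ on that set.

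Iterating (3) gives $\theta_t=\pi_t\theta_0+s_t$, where $\pi_t=\rho_0\cdots\rho_{t-1}$ and the observer can compute $s_t$. By (1), $\theta_0$ solves the linear system
$$\langle g_t,\Lambda(\pi_t\theta+s_t)\rangle=0\qquad(\Lambda\in\mathfrak g,\ t<T).\tag{4}$$
Its solution set is $\theta_0+\mathcal K_T$, where
$$\mathcal K_T=\{\delta:\langle g_t,\Lambda\delta\rangle=0\text{ for all }\Lambda\in\mathfrak g,\ t<T\}.$$

**Proposition 1 (What the gradients reveal).** For any optimizer:

1. Every initialization that produces $g_0,\dots,g_{T-1}$ lies in $\theta_0+\mathcal K_T$.
2. Suppose $\ker J(\theta_t;\mathbf x_t)=\mathfrak g\theta_t$ for all $t<T$. Then every point of $\theta_0+\mathcal K_T$ near $\theta_0$ produces these gradients, with the same inputs and suitable labels.

The problem is thus to find the rank of (4). Counting equations does not settle it, because the gradients are not independent generic vectors. Each obeys its own constraint (1), at a point selected by the earlier gradients. For example, if the weights never move, then $\theta_0\in\mathcal K_T$ for every $T$.

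**Theorem 1 (Recovery times).** Assume $m\ge H(d-1)$ and $n\ge P$, and let the optimizer be standard. Suppose that $\theta_0$ and the first $T$ batches have a joint density. Then, almost surely:

1. **(Attention.)** If $T\ge2H$, every pair is determined after $T$ steps. If $T<2H$, no pair is.
2. **(Whole network.)** All weights are determined after $T$ steps if and only if
$$T\ \ge\ \Big\lceil\frac{2m}{d-1}\Big\rceil.$$

In both cases the weights can be read from any solution of (4).

**Example.** Take $n_{\rm in}=n_{\rm out}=d$, $d_{\rm ff}=4d$ and $H\le8N+2$. Then $m=(8N+2)d$, and the second threshold equals $16N+5$ for every $d\ge16N+5$. With $d=768$ and $N=H=12$, the network has about 86 million weights. Its attention weights are determined by 24 gradients, and all its weights by 197.

The width drops out because the number of equations per step grows quadratically with it, as does the number of weights. For SGD and momentum without weight decay, the updates determine the gradients, so it suffices to observe the updates.

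## 4 Reparameterization Symmetry: Attention under Any Optimizer

The first part of Theorem 1 follows from a result that uses neither the architecture nor the form (3). The evaluation points may even be chosen by an adversary who has seen all earlier gradients.

**Theorem 2 (Recovery of a pair).** Let $d_1,d_2\ge h$ and $T=\lceil d_1/h\rceil+\lceil d_2/h\rceil$. Let $Q_t\in\mathbb R^{d_1\times h}$ and $K_t\in\mathbb R^{d_2\times h}$ have rank $h$ and depend arbitrarily on the past. Suppose that, given the past, $(F_t,G_t)$ has a density on the space admissible at $(Q_t,K_t)$. Then, almost surely on the event
$$Q_{T-1}^\top F_{T-2}\neq G_{T-2}^\top K_{T-1},\tag{5}$$
the system $X^\top F_t=G_t^\top Y$, $t<T$, has only the solution $X=0$, $Y=0$.

Condition (5) asks only that one gradient ceases to be admissible after the following update. The observer can check it, since by (2) it depends only on that gradient and that update. Standard optimizers satisfy it almost surely in the setting of Theorem 1.

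When $h$ divides $d_1$ and $d_2$, the system is square, so no equation is wasted. Unequal dimensions arise for low-rank adapters, and for one key matrix shared by several query heads.

## 5 Rotation Symmetry: The Remaining Weights

### 5.1 Equations without a Charge

For skew-symmetric $A\ne0$, the field $A\theta$ is not a gradient field, so it has no Noether charge. Nguyen and Montúfar (2026) study this gap between symmetries and conservation laws. For recovery, no charge is needed.

Let $\Gamma_t\in\mathbb R^{d\times m}$ be the part of $g_t$ belonging to $W$. Once the pairs are known, the remaining ambiguity consists of the matrices $Z$ for which every $Z\Gamma_t^\top$ is symmetric.

**Theorem 3 (Recovery from rotations).** Let $T\ge2$ and $2m\le T(d-1)$. For almost all $\Gamma_0,\dots,\Gamma_{T-1}\in\mathbb R^{d\times m}$, the only $Z\in\mathbb R^{d\times m}$ with every $Z\Gamma_t^\top$ symmetric is $Z=0$.

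Algebraically, this says that a generic matrix of linear forms over an exterior algebra has no unexpected linear syzygy. Hochster and Laksov (1987) proved a statement of this kind for generic forms in a polynomial ring. We give a direct proof of the version needed here.

### 5.2 No Further Symmetries

The lower bounds in Theorem 1 apply to every recovery method, so we must rule out equations other than (1).

**Definition 2 (Regular point).** A parameter $\theta$ is **regular** if:

- **(R1)** $W$ has rank $d$, and both matrices of every pair have rank $h$.
- **(R2)** No nonzero skew-symmetric matrix commutes with all the products $Q_iK_i^\top$.
- **(R3)** If $D_\theta f(\theta;x)\,v=0$ for all $x$, then $v\in\mathfrak g\theta$.

**Theorem 4 (Completeness).** For $n\ge P$ there is a nonzero real-analytic function $\chi(\theta,\mathbf x)$ such that, wherever $\chi\neq0$, the point $\theta$ is regular and $\ker J(\theta;\mathbf x)=\mathfrak g\theta$. In particular, almost every $\theta$ is regular.

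The symmetries and conservation laws of a multi-head attention module are known (Tran et al., 2025; Nguyen and Montúfar, 2026). Theorem 4 is an infinitesimal statement for the entire deep network. Its proof shrinks the residual branches until they act in parallel. It then separates the heads by their complex poles, a device that goes back to Fefferman (1994).

## 6 Noisy Gradients: Recovery up to Scale

We now allow any fixed batch size, including one, and protect the gradients as in differentially private training (Abadi et al., 2016). Examples are drawn independently from a fixed density. Each per-example gradient $v$ is clipped to $v/\max(1,\|v\|)$, and $g_t$ is the batch average. Both the optimizer and the observer receive only
$$\tilde g_t=g_t+\kappa\xi_t,$$
with independent standard Gaussian $\xi_t$ and known $\kappa\ge0$. The optimizer is arbitrary with $\rho_t=1$, so that $\theta_t=\theta_0+s_t$.

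Clipping preserves (1). Noise violates it, but the resulting bias can be subtracted, as in errors-in-variables regression (Fuller, 1987). For a basis $(\Lambda_i)$ of $\mathfrak g$, define
$$\widehat{\mathcal R}(\theta)=\frac1T\sum_{t<T}\sum_i\Big(\langle\tilde g_t,\Lambda_i(\theta+s_t)\rangle^2-\kappa^2\|\Lambda_i(\theta+s_t)\|^2\Big).$$

**Theorem 5 (Recovery under noise).** Let $\mathcal C$ be a compact set of regular points on which $0<R_-\le\|\theta\|\le R_+$. Let $\hat\theta$ minimize $\widehat{\mathcal R}$ subject to
$$R_-^2\le\frac1T\sum_{t<T}\|\theta+s_t\|^2\le R_+^2,$$
and put $\hat\theta_t=\hat\theta+s_t$. Then
$$\mathbb E\left[\mathbf 1\{\theta_0,\dots,\theta_{T-1}\in\mathcal C\}\ \frac{\sum_{t<T}\operatorname{dist}(\hat\theta_t,\mathbb R\theta_t)^2}{\sum_{t<T}\|\hat\theta_t\|^2}\right]=O(T^{-1/2}),$$
with a constant that does not depend on the optimizer.

The estimator minimizes a quadratic over a spherical shell, and it uses $\mathcal C$ only through $R_\pm$. The undetermined scale is common to the whole network, so the relative scales of all heads and layers are recovered. That scale cannot be obtained from (1) when the weights stand still, a case the theorem allows.

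## 7 Discussion

Read as an equation for the weights, the first-order symmetry identity identifies a deep transformer in a number of steps set by its depth and number of heads.

**Redundancy as a source of information.** Symmetry limits query-based extraction, because the function cannot distinguish points on an orbit. For an observer of gradients, symmetry is what makes recovery possible. By Proposition 1, whose proof applies to any smooth model, a network with injective batch Jacobians leaves an open set of candidate initializations after any finite number of steps.

**Limitations and future directions.**

- **Batches and precision.** Theorem 1 assumes exact arithmetic, continuous data and very large batches. The equations (4) hold for every loss, dataset and batch size, and the observer can certify recovery by computing their rank. We do not determine that rank for small batches or bound the conditioning. The rate in Theorem 5 is not claimed to be optimal.
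- **Architecture.** Learned normalization gains make the rotation symmetry nonlinear in the weights, and rotary embeddings shrink the query–key symmetry. Theorem 2 applies to any pair that keeps its symmetry and meets its hypotheses, but the threshold for the whole network is open in these cases.

## References

- M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
- S. Ashkboos et al. SliceGPT: Compress large language models by deleting rows and columns. ICLR, 2024.
- N. Carlini, M. Jagielski and I. Mironov. Cryptanalytic extraction of neural network models. CRYPTO, 2020.
- *Extracting parameters from deep transformers.* arXiv:2612.10685, 2026.
- C. Fefferman. Reconstructing a neural net from its output. Rev. Mat. Iberoamericana, 1994.
- *Full-parameter extraction of GPT-2.* arXiv:2612.10948, 2026.
- W. Fuller. *Measurement Error Models.* Wiley, 1987.
- M. Hochster and D. Laksov. The linear syzygies of generic forms. Comm. Algebra, 1987.
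- E. Horwitz, J. Kahana and Y. Hoshen. Recovering the pre-fine-tuning weights of generative models. ICML, 2024.
- D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins and H. Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. ICLR, 2021.
- S. Milli, L. Schmidt, A. Dragan and M. Hardt. Model reconstruction from model explanations. FAT\*, 2019.
- K. Nguyen and G. Montúfar. On parameter symmetries and conservation laws in gradient flow. arXiv:2609.34549, 2026.
- V.-H. Tran et al. Equivariant neural functional networks for transformers. ICLR, 2025.
- Y. Yang and L. Ziyin. An equivariance toolbox for learning dynamics. arXiv:2512.21447, 2025.
- J. Zhu and M. Blaschko. R-GAP: Recursive gradient attack on privacy. ICLR, 2021.
- L. Zhu, Z. Liu and S. Han. Deep leakage from gradients. NeurIPS, 2019.

## Appendix A: Proofs

A nonzero real-analytic function on a connected open set vanishes only on a null set. Hence a linear map that depends analytically on a parameter, and is injective for one value, is injective for almost every value. We call this the *one-example principle*.

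**Lemma 1.** Assume (R1) and (R2). Then:

1. $\dim\mathfrak g\theta=\dim\mathfrak g=\binom d2+2NHh^2$.
2. The vectors of $\mathfrak g\theta$ supported on one pair are the $(QS,-KS^\top)$, and no nonzero vector of $\mathfrak g\theta$ is supported on $W$.
3. $(\mathfrak g\theta)^\perp$ projects onto the admissible space of each pair, and onto all of $\mathbb R^{d\times m}$ in the $W$ coordinates.

*Proof.* An element $\Lambda\in\mathfrak g$ is given by a skew $A$ and one matrix $S$ per pair. If $\Lambda\theta$ vanishes on $W$, then $AW=0$, so $A=0$. If it also vanishes on a pair, then $QS=0$, so $S=0$. If instead $\Lambda\theta$ vanishes on all pairs, differentiating the products $Q_iK_i^\top$ shows that $A$ commutes with them, so $A=0$ by (R2). This proves parts 1 and 2.

Within a block of coordinates, the orthogonal complement of the projection of $(\mathfrak g\theta)^\perp$ is the set of vectors of $\mathfrak g\theta$ supported on that block. Part 3 follows. ∎

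### A.1 Proof of Proposition 1

Runs with the same gradients have the same $s_t$, so their initializations all solve (4). This proves part 1.

For part 2, note that $\mathfrak g\theta\subseteq\ker J(\theta;\mathbf x_t)$ for every $\theta$. Near $\theta_t$, the dimension of the first space cannot decrease and that of the second cannot increase. The two spaces therefore agree near $\theta_t$.

Take a small $\delta\in\mathcal K_T$ and put $\theta_t'=\theta_t+\pi_t\delta$. Then $g_t\perp\mathfrak g\theta'_t$, so $g_t=J(\theta'_t;\mathbf x_t)^\top\mathbf r'_t$ for some $\mathbf r'_t$. Choose the labels $f(\theta'_t;\mathbf x_t)-\mathbf r_t'$. By induction on $t$, the run from $\theta_0+\delta$ visits $\theta'_t$ and has gradient $g_t$ there. ∎

### A.2 Proof of Theorem 2

**Lemma 2.** If $q\ne k$ are real $h\times h$ matrices, there are real $h\times h$ matrices $\alpha,\beta$ with $q\alpha=\beta k$ and no common complex eigenvalue.

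*Proof.* Transposition exchanges the roles of $q$ and $k$, so assume $\operatorname{rank}q\le\operatorname{rank}k=r$. Then $r\ge1$.

Write $k=k_1k_2$ with inner dimension $r$, and let $Z$ be an $h\times h$ matrix of indeterminates. We have
$$\det(xI-Zk)=x^{h-r}p_k,\qquad p_k=\det(xI_r-k_2Zk_1).$$
The entries of $xI_r-k_2Zk_1$ are independent linear forms in $(x,Z)$. So $p_k$ is a generic determinant and is irreducible. Likewise $\det(xI-qZ)$ is a power of $x$ times a polynomial $p_q$ that is irreducible or equal to 1.

Both polynomials are monic in $x$. They differ, because $\operatorname{tr}(Zk)\not\equiv\operatorname{tr}(qZ)$. Their resultant in $x$ is therefore nonzero. Thus, for almost every real $Z$, the matrices $Zk$ and $qZ$ share no nonzero eigenvalue.

Since $\dim\ker q\ge h-r$, almost every $Z$ also satisfies $\operatorname{rank}(Zk)=r$ and $\operatorname{col}(Zk)+\ker q=\mathbb R^h$. Fix a $Z$ with all these properties. Let $\alpha_0$ vanish on a complement of $\ker k$, and map $\ker k$ isomorphically onto a complement of $\operatorname{col}(Zk)$ contained in $\ker q$. Set
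$$\alpha=Zk+\tau\alpha_0,\qquad\beta=qZ.$$
Then $q\alpha=\beta k$, and $\alpha$ is invertible for $\tau\ne0$. For small $\tau$, the spectrum of $\alpha$ also avoids the nonzero eigenvalues of $\beta$. ∎

Let $\mathcal S_t$ be the solution space of the equations from the first $t$ gradients. Say that a space has *type $(a,b)$* if $(X,Y)\mapsto(X^\top\Phi,Y^\top\Psi)$ is injective on it for some $\Phi\in\mathbb R^{d_1\times a}$ and $\Psi\in\mathbb R^{d_2\times b}$. Almost every $(\Phi,\Psi)$ then works. The space $\mathcal S_0$ has type $(d_1,d_2)$.

At each step we condition on the past, which fixes $\mathcal S_t$, $Q_t$ and $K_t$. We then apply the one-example principle on the admissible space.

**Reducing the type.** Suppose $\mathcal S_t$ has type $(a,b)$ with $h<a\le d_1$, witnessed by $(\Phi,\Psi)$ with $\Phi$ of rank $a$. The space $\operatorname{col}\Phi\cap(\operatorname{col}Q_t)^\perp$ has dimension at least $a-h$. Choose $F$ whose columns span a subspace of it of dimension $\min(h,a-h)$, and take $G=0$. This choice is admissible.

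Let the columns of $\Phi'$ be a basis of a complement of $\operatorname{col}F$ in $\operatorname{col}\Phi$. Then
$$(X,Y)\mapsto(X^\top F-G^\top Y,\ X^\top\Phi',\ Y^\top\Psi)$$
is injective on $\mathcal S_t$. The same holds almost surely with $(F_t,G_t)$ in place of $(F,G)$. Hence $\mathcal S_{t+1}$ has type $(\max(a-h,h),b)$.

The argument is symmetric in $a$ and $b$. Applying it $\lceil d_1/h\rceil-1$ times to $a$ and $\lceil d_2/h\rceil-1$ times to $b$ shows that $\mathcal S_{T-2}$ has type $(h,h)$.

**The penultimate step.** At $t=T-2$, choose witnesses with $Q_t^\top\Phi$ and $K_t^\top\Psi$ invertible. Then $\big(\Phi(Q_t^\top\Phi)^{-1},\Psi(K_t^\top\Psi)^{-1}\big)$ is again a witness. It is admissible, since both sides of (2) equal $I$.

So the actual gradient $(F,G)=(F_{T-2},G_{T-2})$ is almost surely a witness for $\mathcal S_{T-2}$. Each element of $\mathcal S_{T-1}$ is therefore determined by the single matrix
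$$\Xi=X^\top F=G^\top Y.$$

**The last step.** Put $q=Q_{T-1}^\top F$ and $k=G^\top K_{T-1}$. These differ by (5), so Lemma 2 provides $\alpha$ and $\beta$. The pair $(F\alpha,G\beta^\top)$ is admissible at time $T-1$, because $q\alpha=\beta k$.

On $\mathcal S_{T-1}$, its equation reads $\Xi\alpha=\beta\Xi$. Since the spectra are disjoint, this Sylvester equation forces $\Xi=0$. The one-example principle gives $\mathcal S_T=0$ almost surely. ∎

### A.3 Proof of Theorem 3

In terms of the columns $z_j$ of $Z$ and $\gamma_{t,j}$ of $\Gamma_t$, the system is
$$\sum_j z_j\wedge\gamma_{t,j}=0\qquad(t<T).$$
Deleting columns preserves injectivity. It therefore suffices to give one example with $m=\lfloor T(d-1)/2\rfloor$.

We use induction on $d$ in steps of two. For $d=1$ there are no unknowns. For $d=2$ there are $T$ arbitrary linear equations in $2m\le T$ unknowns.

To pass from $d$ to $d+2$, add basis vectors $e,e'$ to $e_1,\dots,e_d$. We must add $T$ columns. Keep the $m$ old columns $\gamma_{t,j}$ in $\mathbb R^d$, read $t$ modulo $T$, and fix distinct reals $\lambda_t$. Choose the new columns so that equation $t$ becomes
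$$\sum_jz_j\wedge\gamma_{t,j}+z'_t\wedge(e+\lambda_te')+z'_{t-1}\wedge e_1=0,$$
where $z'_0,\dots,z'_{T-1}$ are the new unknown columns.

Write $z_j=\bar z_j+a_je+b_je'$ and $z_t'=\bar z'_t+a'_te+b'_te'$, with barred vectors in $\mathbb R^d$. The components along $e\wedge e'$, $e\wedge\mathbb R^d$ and $e'\wedge\mathbb R^d$ give
$$b'_t=\lambda_ta'_t,\qquad \bar z'_t=\sum_ja_j\gamma_{t,j}+a'_{t-1}e_1,\qquad \lambda_t\bar z'_t=\sum_jb_j\gamma_{t,j}+b'_{t-1}e_1.\tag{6}$$
Eliminating $b'$ and $\bar z'$ yields
$$\sum_j(b_j-\lambda_ta_j)\gamma_{t,j}+(\lambda_{t-1}-\lambda_t)a'_{t-1}e_1=0\qquad(t<T).\tag{7}$$

We claim that for almost every choice of the old columns, (7) forces $a=b=0$ and $a'=0$. To build one example, list the $T(d-1)$ indices $(t,i)$ with $2\le i\le d$, letting $t$ cycle fastest. Group the first $2m$ of them into consecutive couples. If the $j$th couple is $\{(t,i),(t',i')\}$, then $t\ne t'$. Set $\gamma_{t,j}=e_i$ and $\gamma_{t',j}=e_{i'}$, and let column $j$ vanish at all other times.

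These two coordinates of (7) give $b_j=\lambda_ta_j=\lambda_{t'}a_j$, so $a_j=b_j=0$. The $e_1$ coordinates give $a'=0$. This proves the claim.

Now choose old columns that satisfy both the claim and the induction hypothesis. By (6), every $z'_t$ vanishes. What remains is $\sum_j\bar z_j\wedge\gamma_{t,j}=0$, so every $\bar z_j$ vanishes too. ∎

### A.4 Proof of Theorem 4

Conditions (R1) and (R2) are rank conditions. Each holds outside the zero set of a nonzero polynomial, provided it holds somewhere. This is clear for (R1). For (R2), choose the heads of one layer so that $\sum_iQ_iK_i^\top$ is diagonal with distinct entries. A matrix commuting with it is diagonal, and hence zero if skew.

We will find one parameter at which the map $v\mapsto D_\theta f(\theta;\cdot)v$ has rank at least $P-\dim\mathfrak g$. At most $P$ inputs are needed to attain this rank, so some minor of $J$ of that size is a nonzero analytic function. Let $\chi$ be its product with the two polynomials above. Wherever $\chi\ne0$, Lemma 1 and the inclusion $\mathfrak g\theta\subseteq\ker J$ give $\ker J=\mathfrak g\theta$, which implies (R3).

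**Shrinking the branches.** Let $i$ run over the heads of all layers, and put $M_i=Q_iK_i^\top/\sqrt h$ and $M'_i=O_iV_i^\top$. Let $b_j$ and $c_j$ run over the columns of all matrices $B$ and $C$. Fix a generic $\theta$, so that:

- $E$ and $U$ have rank $d$, and all head matrices have rank $h$;
- every $b_j$ is nonzero, and the $c_j$ are nonzero and pairwise nonparallel;
- for almost every $v$, the vectors $M_i^\top v$ are nonzero and pairwise nonparallel.

Multiply every $O_i$ and $B$ by $\tau$. The output at the last position becomes
$$U^\top\nu\big(z+\tau\mathcal B+O(\tau^2)\big),\qquad z=Ex_\ell,$$
where $\mathcal B$ is the sum of all branches evaluated on the embedded tokens.

Differentiate in $\theta$, and divide the derivatives in the branch weights by $\tau$. For $\tau\ne0$, the result has the same rank as the differential of this output at the rescaled parameter. As $\tau\to0$, it converges at each input to the map
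$$\dot\theta\ \mapsto\ \dot U^\top\nu(z)+U^\top D\nu(z)\big(\dot Ex_\ell+\dot{\mathcal B}\big),\tag{8}$$
where $\dot{\mathcal B}$ is the variation of $\mathcal B$ in the branch weights alone. Rank is lower semicontinuous, so it suffices to show that the kernel of (8) has dimension at most $\dim\mathfrak g$. Let $\dot\theta$ lie in that kernel.

**The heads.** Take $x_1=\dots=x_{\ell-1}$. Put $v=\nu(z)$, $u=\nu(Ex_1)-v$ and $w_i=M_i^\top v$. Head $i$ contributes
$$M'_i\big(v+p(w_i\cdot u)\,u\big),\qquad p(s)=\frac{(\ell-1)e^s}{1+(\ell-1)e^s}.$$
Since $U^\top D\nu(z)$ is injective, $\dot{\mathcal B}$ does not depend on $x_1$. Hence
$$\sum_i\Big(p(w_i\cdot u)\,\dot M'_iu+p'(w_i\cdot u)\,(\dot w_i\cdot u)\,M'_iu\Big)$$
is constant for $u$ in an open subset of $\mathbb R^d$. It is therefore constant as a meromorphic function on $\mathbb C^d$.

The function $p$ has a simple pole at a point $s_0\ne0$. For almost every $v$, only term $i$ can be singular at a generic point of the hyperplane $w_i\cdot u=s_0$. Its double pole must cancel, so $(\dot w_i\cdot u)M'_iu=0$ on that hyperplane. A homogeneous polynomial vanishing on a hyperplane that misses the origin is zero. Thus $\dot w_i=0$. The simple pole then gives $\dot M'_i=0$ in the same way. Varying $v$ gives $\dot M_i=0$.

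For a pair of rank $h$, the equation $\dot QK^\top+Q\dot K^\top=0$ implies $(\dot Q,\dot K)=(QS,-KS^\top)$ for some $S$. The heads thus account for at most $2NHh^2$ dimensions.

**The embeddings.** We now have $\dot{\mathcal B}=\phi(\nu(z))$, where
$$\phi(v)=\sum_j\Big(\dot b_j\,\sigma(c_j\cdot v)+b_j\,(\dot c_j\cdot v)\,\sigma'(c_j\cdot v)\Big).$$
Put $A=-(UU^\top)^{-1}U\dot U^\top$. Apply $(UU^\top)^{-1}U$ to (8), followed by
$$D\nu(z)^{-1}=\sqrt{\varepsilon+\|z\|^2/d}\,\Big(I+\frac{zz^\top}{d\varepsilon}\Big).$$
This gives
$$\phi(\nu(z))=Az+\frac{z^\top Az}{d\varepsilon}\,z-\dot Ex_\ell .$$
The left side is bounded. The right side is a polynomial in $x_\ell$ without constant term. Both must therefore vanish, so $A$ is skew, $\dot E=AE$, and $\phi\equiv0$ by analyticity. Substituting into (8) gives $\dot U=AU$. This accounts for at most $\binom d2$ dimensions.

**The feed-forward weights.** Fix $j$. For each $l\ne j$, choose $n_l\perp c_l$ with $n_l\cdot c_j=1$. The operator $\prod_{l\ne j}\partial_{n_l}^2$, of order $r$ say, kills every term of $\phi$ except the $j$th. It leaves
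$$\Big(\dot b_j+2\sum_{l\neq j}(\dot c_j\cdot n_l)\,b_j\Big)\sigma^{(r)}(c_j\cdot v)+b_j\,(\dot c_j\cdot v)\,\sigma^{(r+1)}(c_j\cdot v)=0.$$
Suppose $\dot c_j\ne0$. Restrict to $v=sv_0$, where $c_j\cdot v_0=1$ and $\dot c_j\cdot v_0\ne0$, and take the inner product with $b_j$. We obtain $s\,\sigma^{(r+1)}(s)=\lambda\,\sigma^{(r)}(s)$ for a constant $\lambda$. The Taylor series of $\sigma^{(r)}$ at zero then has at most one term, so $\sigma$ is a polynomial, a contradiction.

Hence $\dot c_j=0$, and the displayed equation gives $\dot b_j=0$. The kernel of (8) has dimension at most $\dim\mathfrak g$, as required. ∎

### A.5 Proof of Theorem 1

It suffices to show that the exceptional set is Lebesgue-null. We may therefore take $\theta_0$ and all batches, at all times, to be independent standard Gaussians.

**Step 1: $\chi(\theta_t,\mathbf x_t)\ne0$ almost surely.** Almost surely $\chi(\pi_t\theta_0,\mathbf x_t)\neq0$ for every $t$. Fix such an initialization and such inputs. The residuals $\mathbf r_s=f(\theta_s;\mathbf x_s)-\mathbf y_s$ have a joint density. The iterate $\theta_t$ is a continuous function of $(\mathbf r_0,\dots,\mathbf r_{t-1})$, and it equals $\pi_t\theta_0$ at the origin.

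In an admissible pair $(F,G)$, either matrix can be prescribed freely. By Lemma 1, each entry of $g_0=J(\theta_0;\mathbf x_0)^\top\mathbf r_0$ is therefore a nonzero linear form in $\mathbf r_0$. Up to a null set, the signs of these forms divide the space of residuals into finitely many open convex cones.

On each cone $\theta_t$ is analytic, since Adam's second moments are positive there. Each cone has the origin in its closure, so $\chi(\theta_t,\mathbf x_t)$ does not vanish identically on it. This proves Step 1.

Now condition on $\theta_0$, all inputs and the labels before time $t$. By Theorem 4, $g_t$ has a density on $(\mathfrak g\theta_t)^\perp$. By Lemma 1, its part on each pair has a density on the admissible space, and $\Gamma_t$ has a density on $\mathbb R^{d\times m}$. In particular, any initial segment of the sequence $(\Gamma_t)$ has a joint density.

**Step 2: condition (5).** Fix a pair and let $t=2H-2\ge2$. By (2) and (3),
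$$\operatorname{tr}\big(G_t^\top K_{t+1}-Q_{t+1}^\top F_t\big)=\langle u_t^Q,F_t\rangle-\langle u_t^K,G_t\rangle,$$
where $u_t^Q$ and $u_t^K$ are the corresponding parts of $u_t$. Standard optimizers act entrywise, and all entries of $g_0$ are nonzero. Given the past, the right side is thus an analytic function $\psi(F_t,G_t)$.

Since $d>h$, there is an $F\ne0$ with $Q_t^\top F=0$. The pair $(\lambda F,0)$ is admissible. As $\lambda\to\infty$, the value $\psi(\lambda F,0)$ is asymptotic to a positive multiple of $\lambda^2\sum F_{ab}^2$ for SGD with momentum, and of $\lambda\sum|F_{ab}|$ for Adam. So $\psi$ is not identically zero on the admissible space, and (5) holds almost surely.

**Step 3: upper bounds.** If $T\ge2H$, Theorem 2 shows that every $\delta\in\mathcal K_T$ vanishes on all pairs. Its $W$ part $Z$ then makes every $Z\Gamma_t^\top$ symmetric. If $T\ge2m/(d-1)$, then $T\ge2H$ by hypothesis, and Theorem 3 gives $Z=0$. Both upper bounds follow from Proposition 1(1).

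**Step 4: lower bounds.** By Step 1 and Proposition 1(2), it suffices to exhibit suitable vectors in $\mathcal K_T$.

If $T<2m/(d-1)$, a vector supported on $W$ has $dm$ coordinates and must satisfy only $T\binom d2<dm$ equations. Hence $\mathcal K_T\ne0$.

If $T<2H$, fix a pair. It has $2dh$ coordinates and $Th^2<2dh$ equations of its own, so these have a nonzero solution. Set all other pairs to zero. It remains to satisfy the rotation equations by choosing the $W$ part $Z$.

Restrict $Z$ to its first $H(d-1)$ columns. By Theorem 3, the map
$$Z\mapsto(Z\Gamma_t^\top-\Gamma_tZ^\top)_{t<2H}$$
is injective. Its domain and the space of $2H$-tuples of skew matrices both have dimension $Hd(d-1)$, so the map is onto. Some $Z$ therefore cancels the contribution of the chosen pair for every $t<T$. The resulting vector lies in $\mathcal K_T$ and is nonzero on that pair. ∎

### A.6 Proof of Theorem 5

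**Lemma 3.** If $\theta$ is regular and $\mathfrak gv\subseteq\mathfrak g\theta$, then $v\in\mathbb R\theta$.

*Proof.* Let $(X,Y)$ be the part of $v$ on a pair. By Lemma 1, for each $S$ there is an $S'$ with $XS=QS'$ and $YS^\top=KS'^\top$. Taking $S=I$ gives $X=Q\zeta$ and $Y=K\zeta^\top$ for some $\zeta$. For general $S$ we get $\zeta S=S'=S\zeta$, so $\zeta$ is scalar. Thus $v$ equals $a_i\theta$ on the $i$th pair, for a scalar $a_i$.

Let $Z$ be the $W$ part of $v$. For each skew $A$ there is a skew $A'$ with $AZ=A'W$. The skew matrices have no common kernel, so $Z$ vanishes on $\ker W$, and $Z=DW$ for some $D$. Then $AD=A'$ is skew for every skew $A$. Hence $x^\top ADx=0$ for all $x$ and $A$, so $Dx$ is always parallel to $x$. It follows that $D=aI$ and $A'=aA$.

On the $i$th pair $(Q,K)$, the columns of $(a_i-a)AQ$ must now lie in $\operatorname{col}Q$ for every skew $A$. Since $0<h<d$, this forces $a_i=a$. ∎

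Let $\Sigma(\theta)=\mathbb E[gg^\top]$ be the second moment of the clipped batch gradient at $\theta$. It is continuous by dominated convergence.

Suppose $v^\top\Sigma(\theta)v=0$. Since the examples are independent and identically distributed, a single clipped gradient is almost surely orthogonal to $v$. The analytic function $\langle f(\theta;x)-y,\,D_\theta f(\theta;x)v\rangle$ of $(x,y)$ then vanishes on a set of positive measure, and hence everywhere. By (R3) and (1), $\ker\Sigma(\theta)=\mathfrak g\theta$ at regular points.

By Lemma 3, the positive semidefinite matrix $M(\theta)=\sum_i\Lambda_i^\top\Sigma(\theta)\Lambda_i$ has kernel $\mathbb R\theta$. Its second smallest eigenvalue is continuous, so there is a $\mu>0$ with
$$v^\top M(\theta)v\ge\mu\operatorname{dist}(v,\mathbb R\theta)^2\qquad\text{for all }\theta\in\mathcal C\text{ and all }v.\tag{9}$$

Define
$$\mathcal R(\theta)=\frac1T\sum_{t<T}(\theta+s_t)^\top M(\theta_t)(\theta+s_t),$$
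so that $\mathcal R(\theta_0)=0$. Given the past, $\tilde g_t\tilde g_t^\top-\kappa^2I$ has mean $\Sigma(\theta_t)$. Each coefficient of the quadratic polynomial $\widehat{\mathcal R}-\mathcal R$ is therefore an average of $T$ martingale differences.

Let $\mathcal E$ be the event in the theorem. Multiply the $t$th difference by $\mathbf 1\{\theta_0,\dots,\theta_t\in\mathcal C\}$, which is determined by the past and equals 1 on $\mathcal E$. The differences then have uniformly bounded second moments, because $\|g_t\|\le1$ and $\|s_t\|\le2R_+$. Consequently,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sup_{\|\theta\|\le3R_+}|\widehat{\mathcal R}(\theta)-\mathcal R(\theta)|\Big]=O(T^{-1/2}).$$

On $\mathcal E$, the constraint set contains $\theta_0$ and lies in the ball of radius $3R_+$. So $\mathcal R(\hat\theta)$ is at most twice this supremum. By (9) and the lower constraint, the ratio in the theorem is at most $\mathcal R(\hat\theta)/(\mu R_-^2)$. ∎
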